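# Direct Change Simulation in Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of applying a known change to an unknown $p$-dimensional Ising model: from $n$ samples of the model, produce one sample of the changed model. Reweighting the samples by the density ratio, as direct change estimators do, needs about $e^{D}$ samples, where $D$ is the KL divergence of the changed model from the original. We show that for dense high-temperature models no method does better until $n$ is about $p$, and that the exponential cost then disappears. The critical sample size satisfies $\log n=(1+o(1))\min\{D,\log p\}$. This holds for a small random perturbation of any model under a spectral condition, and for any change of rank $p^{o(1)}$, including sparse, block sparse and node-perturbed changes. The lower bound rests on a rigidity theorem: with $n\le p^{1-\epsilon}$, an accurate method must return one of its inputs, up to sign and $O(\sqrt p)$ flipped spins. Gaussian graphical models, in contrast, need only $O(D)$ samples.

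## 1 Introduction

A line of work on graphical models estimates the change between two networks without estimating either network [1, 2, 3]. Fazayeli and Banerjee [1] do so for Ising models that may be dense, with a change that is sparse, block sparse or node-perturbed. Their estimator reweights samples of one model by a candidate density ratio, and compares the result with samples of the other. It thus contains a procedure for *applying* a change to a model that is known only through samples.

We ask whether that procedure can be improved. Given $n$ samples of an Ising model with unknown parameter $\Theta$, and a known change $\Delta$, how large must $n$ be to produce one sample of the model $\Theta+\Delta$? The question arises whenever an estimated change, or a planned intervention, is to be carried over to a new population. We call it *change simulation*.

As for estimation, there are two evident approaches. *Direct simulation* resamples the data according to the density ratio. It needs about $e^D$ samples, which is exponential in the number of changed edges. *Indirect simulation* first learns the model, which for a dense model takes order $p^2$ samples in total variation [12]. Resampling makes no use of the Ising form, so one might expect a method whose cost is polynomial in the size of the change and logarithmic in $p$. There is no such method.

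**Related Work:** Gangrade et al. [4] give lower bounds for testing changes, and Banzato et al. [5] characterize when the density ratio estimator exists. Neither considers simulation. The closest results concern importance sampling. Chatterjee and Diaconis [6] identify $e^D$ as its critical sample size. Block and Polyanskiy [7] give matching bounds for rules that *select* one of the samples, and Block and Shetty [8] allow an unnormalized ratio. Mandal et al. [9] study reweighting followed by a diffusion model. These results do not limit a method that knows the parametric family and may output a new configuration. That freedom can matter, since sample amplification is often much cheaper than learning [10]. Risteski and Vuong [11] prove computational hardness of learning to sample Ising models beyond the spectral threshold. Our obstruction is statistical and holds below that threshold.

**Our Contributions:** We determine the exponent of the sample complexity of change simulation over all methods (Theorem 5). For $n\le p^{1-\epsilon}$, resampling is optimal, and the transition is at $\log n=D+O(\sqrt D)$. For $n\ge p^{1+\epsilon}$, a transport method succeeds even when $e^D$ is superpolynomial in $p$. To our knowledge, the best bound previously available was $\min\{e^D,p^2\}$, with no lower bound for general methods within the Ising family.

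Section 2 defines the problem and the two simulators. Section 3 states the bounds, Section 4 concludes, and the Appendix contains the proofs.

## 2 Direct Change Simulation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Ising Model

For a symmetric $p\times p$ matrix $\Theta$, let
$$P_\Theta(x)=\exp\{\tfrac12x^T\Theta x-\Psi(\Theta)\},\quad x\in\{\pm1\}^p,\qquad \Sigma_\Theta=\mathbb E_\Theta[xx^T].$$
As in [1], there is no external field. The diagonal of $\Theta$ does not affect $P_\Theta$. A *change* is a symmetric matrix $\Delta$ with zero diagonal. Put
$$q(x)=\tfrac12x^T\Delta x,\qquad \psi(\Theta)=\Psi(\Theta+\Delta)-\Psi(\Theta).$$
The density ratio and the divergence are
$$r(x)=\frac{P_{\Theta+\Delta}(x)}{P_\Theta(x)}=e^{q(x)-\psi(\Theta)},\qquad D(\Theta)=\mathbb E_{\Theta+\Delta}[\log r].$$

When $\|\Theta\|\le\beta<1/2$, we use the auxiliary field of Bauerschmidt and Bodineau [14]. Let $K=\Theta+I/2$, and given $x\sim P_\Theta$ draw $Z\sim N(Kx,K)$. The joint density is proportional to $\exp\{\langle x,z\rangle-\frac12z^TK^{-1}z\}$. Given $Z$, the spins are therefore independent with means $\tanh Z_j$. The density of $Z$ is proportional to $e^{-U}$, where
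$$U(z)=\tfrac12z^TK^{-1}z-\sum_j\log\cosh z_j,\qquad \nabla^2U\succeq\kappa I,\quad \kappa=\tfrac12-\beta. \tag{1}$$

### 2.2 Simulation Error

Let $X$ be the $n\times p$ matrix whose rows $x^1,\dots,x^n$ are i.i.d. from $P_\Theta$. A *simulator* is any randomized map from $X$ to a configuration $y\in\{\pm1\}^p$. It knows $\Delta$. Its error is
$$\mathrm{err}(\Theta)=d_{TV}\big(\mathrm{law}(y),P_{\Theta+\Delta}\big).$$
The law of $y$ includes the randomness of $X$, as in [7, 10]. Running time is unrestricted.

### 2.3 Simulators

**Resampling:** Output $x^a$ with probability proportional to $e^{q(x^a)}$. These are the weights of the empirical density ratio in [1].

**Transport:** Move one sample along the path $\Theta+t\Delta$ by flipping spins. To define the flip rates, consider the diffusion $dZ_u=-\nabla U(Z_u)\,du+\sqrt2\,d\mathsf b_u$, where $\mathsf b$ is a Brownian motion. Let $N_u=\partial Z_u/\partial Z_0$, so that $\|N_u\|\le e^{-\kappa u}$ by (1). With $B=K^{-1}\Delta K^{-1}$ and $a_-=\max(-a,0)$, set
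$$V(z)=\int_0^\infty\mathbb E[N_u^TBZ_u\mid Z_0=z]\,du,\qquad R_j^\Theta(x)=\mathbb E\big[(x_jV_j(Z))_-(1-x_j\tanh Z_j)\mid x\big]. \tag{2}$$

> **Algorithm 1** (Transport simulator)
> **Input:** $x^1,\dots,x^n$, $\Delta$, $\beta$.
> **Step 1.** From $x^2,\dots,x^n$, compute the estimate $\hat\Theta$ of Lemma 4. If $\|\hat\Theta\|$ or $\|\hat\Theta+\Delta\|$ is at least $1/2$, output $x^1$ and stop.
> **Step 2.** Start at $x^1$. At time $t\in[0,1]$ and state $x$, flip spin $j$ at rate $R_j^{\hat\Theta+t\Delta}(x)$.
> **Step 3.** Output the state at time $1$.

### 2.4 Structured Changes

The only structure we need is low rank, which the three kinds of change in [1] share.

**Sparse:** If $s$ edges change, the rank is at most $2s$.

**Block sparse:** If the change lies within $s$ groups of at most $m$ nodes, the rank is at most $sm$.

**Node perturbation:** If every changed edge meets one of $s$ nodes, the rank is at most $2s$.

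## 3 Sample Complexity of Direct Change Simulation

### 3.1 Background and Assumption

Fix $\beta<1/2$, $\rho>0$ and $\epsilon\in(0,1)$. Positive constants $c,C$ depend only on these, and limits are taken as $p\to\infty$.

**Spectral Condition:** We call $\Theta$ *admissible* if $\|\Theta\|\le\beta$ and $\|\Theta+\Delta\|\le\beta$. This allows dense models. It implies $\|\Delta\|\le1$ and, by Lemma 1, $D(\Theta)\asymp\|\Delta\|_F^2$.

**Dense Perturbation Assumption:** $\Theta=\Theta_0+G$. Here $\Theta_0$ is deterministic with zero diagonal, and $\|\Theta_0\|,\|\Theta_0+\Delta\|\le\beta-4\rho$. The symmetric matrix $G$ has density proportional to $\exp\{-p\|G\|_F^2/(4\rho^2)\}$.

Thus each coupling receives independent $N(0,\rho^2/p)$ noise, where $\rho$ may be an arbitrarily small constant. It is standard that $\mathbb P(\|G\|>3\rho)\le Ce^{-cp}$. Under this assumption we write
$$D_0=D(\Theta_0),\qquad \mathcal R_n=\inf\ \mathbb E_G[\mathrm{err}(\Theta_0+G)],$$
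where the infimum is over all simulators, which may also know $\Theta_0$ and $\rho$.

### 3.2 Upper Bounds

Both upper bounds are uniform over admissible models. The first is known in substance [6, 7, 8].

**Theorem 1.** *If $\Theta$ is admissible, $t>0$ and $\log n\ge D(\Theta)+2t$, resampling has error at most $CD(\Theta)/t^2+e^{-t}$.*

**Theorem 2.** *If $\Theta$ is admissible with zero diagonal and $n\ge p^{1+\epsilon}$, Algorithm 1 has error at most $Cp^{-c}(1+\|\Delta\|_F)$.*

**Remark 1.** At this sample size, $P_{\hat\Theta}$ need not be close to $P_\Theta$. The algorithm succeeds because it starts from a true sample and uses $\hat\Theta$ only to edit it. Accuracy in operator norm suffices for that.

### 3.3 Lower Bounds

We first show that a simulator can only copy. This holds for changes of any rank. Let $d_H$ denote Hamming distance.

**Theorem 3.** *Under the dense perturbation assumption, let $n\le p^{1-\epsilon}$ and $\omega\to\infty$. Every simulator satisfies*
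$$\mathbb P\Big(\min_{a,\pm}d_H(y,\pm x^a)>\omega\sqrt p\Big)\le\mathbb E_G[\mathrm{err}(\Theta)]+o(1).$$

Theorem 3 does not reduce the problem to selection, because $\sqrt p$ flips can rewrite every spin that a sparse change touches. However, the local fields $Gy$ still carry a noisy copy of the sample from which $y$ was made. A tester who knows $G$ can read off the density ratio of that sample. This gives the following bound.

**Theorem 4.** *Under the dense perturbation assumption, let $\operatorname{rank}\Delta\le p^{o(1)}$ and $n\le p^{1-\epsilon}$. If $(D_0-\log n)/\sqrt{D_0}\to\infty$, then $\mathcal R_n\to1$.*

### 3.4 Sample Complexity

Together, the bounds give the main result.

**Theorem 5.** *Under the dense perturbation assumption, let $\operatorname{rank}\Delta\le p^{o(1)}$ and $D_0\to\infty$. Then*
$$\mathcal R_n\to\begin{cases}1&\text{if }\ \log n\le(1-\epsilon)\min\{D_0,\log p\},\\[2pt] 0&\text{if }\ \log n\ge(1+\epsilon)\min\{D_0,\log p\}.\end{cases}$$

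*Proof:* The first case is Theorem 4. For the second, note that $\|\Delta\|_F^2\le\operatorname{rank}\Delta\le p^{o(1)}$. The diagonal of $G$ is uniformly $o_P(1)$, so $\Theta$ with its diagonal deleted is admissible with probability $1-o(1)$. By Lemma 3, $D(\Theta)=D_0+o_P(1)$. Apply Theorem 1 with $t=\epsilon D_0/3$ if $D_0\le\log p$, and Theorem 2 otherwise. ∎

We give two special cases.

**Corollary 1.** *Let $\Theta_0=0$, so that $P_\Theta$ is the Sherrington–Kirkpatrick model. Let $\Delta$ add a fixed weight $\gamma>0$ to $s$ disjoint edges, where $\gamma+4\rho<1/2$, $s\to\infty$ and $s\le p^{o(1)}$. The critical sample size satisfies*
$$\log n=(1+o(1))\min\{s(\gamma\tanh\gamma-\log\cosh\gamma),\ \log p\}.$$

**Corollary 2.** *Under the dense perturbation assumption, let $\Delta$ be block sparse or node-perturbed, with rank $p^{o(1)}$ and $\|\Delta\|_F\to\infty$. The critical sample size is the smaller of $\exp(\Theta(\|\Delta\|_F^2))$ and $p^{1+o(1)}$.*

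The exponential cost has no Gaussian counterpart, because Gaussian samples can be combined linearly.

**Proposition 1.** *Let the samples come from $N(0,\Omega^{-1})$ with $\Omega$ unknown, and let the target be $N(0,(\Omega-\Delta)^{-1})$, at divergence $D$. Suppose that $\Lambda=\Omega^{1/2}(\Omega-\Delta)^{-1}\Omega^{1/2}-I$ has $\|\Lambda\|\le1/2$. Draw a unit vector $v\in\mathbb R^n$ with density proportional to $e^{q(X^Tv)}$, and output $X^Tv$. The error is at most $C\sqrt{D/n}$, for every $p$.*

## 4 Conclusion

Reweighting by the density ratio ignores the Ising form of the model. For dense models it is nevertheless the optimal way to apply a structured change, until the number of samples reaches the number of spins. Beyond that point the change can be applied with far fewer samples than are needed to learn the model. We have not determined the behavior at $n=p^{1+o(1)}$ or the sample complexity for changes of polynomial rank, and we have not analyzed the running time of Algorithm 1.

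# Appendix

## A Background and Preliminaries

Let $x^{j\pm}$ be $x$ with coordinate $j$ set to $\pm1$, and let $x^{\oplus j}$ be $x$ with that coordinate flipped. On the cube, $\partial_jf=(f(x^{j+})-f(x^{j-}))/2$ and $\nabla f=(\partial_jf)_j$. We often use that the operator norm of a symmetric nonnegative matrix is at most its largest row sum.

**Lemma 1.** *Let $\|\Theta\|\le\beta$.*

*(a) $\operatorname{Var}f\le C\,\mathbb E\|\nabla f\|^2$.*

*(b) If $f(X)$ is convex and $1$-Lipschitz, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{C\lambda^2}$ for $\lambda\ge0$. In particular, linear forms are sub-Gaussian.*

*(c) $cI\preceq\Sigma_\Theta\preceq CI$. For symmetric $L$, $\operatorname{Var}(x^TLx)\le C\|L\|_F^2$. Also, $\operatorname{Var}q\ge c\|\Delta\|_F^2$.*

*Proof:* Anari et al. [13, Theorem 12] prove that if $0\preceq J\preceq wI$ with $w<1$, the Glauber dynamics of $P_J$ has modified log-Sobolev constant at least $(1-w)/p$. Taking $J=\Theta+\beta I$ gives
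$$\operatorname{Ent}(e^f)\le C\sum_j\mathbb E\operatorname{Cov}(f,e^f\mid x_{-j})\le C\,\mathbb E\Big[e^f\sum_j\big(f(x)-f(x^{\oplus j})\big)_+^2\Big].$$
Linearizing gives (a). The inequality tensorizes over the rows of $X$, and the last sum is at most $4$ for convex $1$-Lipschitz $f$. Herbst's argument gives (b).

The upper bounds in (c) follow from (a). For the lower bounds, condition on $Z$. The conditional variances of $\langle u,x\rangle$ and $q$ are at least $\sum_ju_j^2\operatorname{sech}^2Z_j$ and $\sum_{i<j}\Delta_{ij}^2\operatorname{sech}^2Z_i\operatorname{sech}^2Z_j$. It remains to note that $\mathbb EZ_j^2\le C$. ∎

By (c), $\Psi$ has Hessian at most $CI$ on $\{\|\Theta\|\le\beta\}$, so $\Theta\mapsto\Sigma_\Theta$ is Lipschitz there in Frobenius norm. For admissible $\Theta$,
$$D(\Theta)=\int_0^1t\operatorname{Var}_{\Theta+t\Delta}(q)\,dt\asymp\|\Delta\|_F^2.$$

For $\Theta$ with zero diagonal, put $h=\Theta x$, $\tau_j=\tanh h_j$ and $s_j=1-\tau_j^2$. Conditioning on $x_{-j}$ gives
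$$\mathbb E[(x_j-\tau_j)f]=\mathbb E[s_j\partial_jf]. \tag{3}$$

**Lemma 2.** *Let $\|\Theta\|\le\beta$, let each $v_j$ be a function of $x_{-j}$, and put $\mathcal D=\sum_j(x_j-\tau_j)v_j$. Then $\mathbb E\mathcal D^2\le C\sum_j\mathbb E[v_j^2+\|\nabla v_j\|^2]$.*

*Proof:* Write $H^2=\sum_j\|\nabla v_j\|^2$. By (3), $\mathbb E\mathcal D^2=\sum_j\mathbb E[s_jv_j\partial_j\mathcal D]$. The product rule gives
$$\partial_j\mathcal D=v_j+\sum_{l\ne j}(x_l-\tau_l)\partial_jv_l-\sum_{l\ne j}(v_l-2x_j\partial_jv_l)\partial_j\tau_l.$$
The first term contributes at most $\mathbb E\|v\|^2$.

By (3) again, the second contributes $\sum_{j\ne l}\mathbb E[s_l\,\partial_jv_l\,\partial_l(s_jv_j)]$. Since $|\partial_l(s_jv_j)|\le|\partial_lv_j|+|\Theta_{jl}v_j|$, this is at most $\mathbb E[H^2+H\|v\|]$.

For the third, $|\partial_j\tau_l|\le|\Theta_{jl}|$ and $\partial_j\tau_l=\Theta_{jl}s_l+O(\Theta_{jl}^2)$. Hence the matrix $(\partial_j\tau_l)$ has bounded operator norm, and the contribution is at most $\mathbb E[C\|v\|^2+2H\|v\|]$. ∎

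**Lemma 3.** *Under the dense perturbation assumption, if $\|\Delta\|_F\le p^{o(1)}$, then $D(\Theta)=D_0+o_P(1)$.*

*Proof:* For $t\in[0,1]$, let $\varphi_G(t)=\Psi(\Theta_0+G+t\Delta)-\Psi(\Theta_0+G)$. Let $\Sigma'$ and $\Sigma$ be the covariances at these two parameters. As a function of $G$, $\varphi_G(t)$ has gradient $\frac12(\Sigma'-\Sigma)$ and Laplacian $\frac14(\|\Sigma\|_F^2-\|\Sigma'\|_F^2)$. When $\|G\|\le4\rho$, their sizes are $O(\|\Delta\|_F)$ and $O(\sqrt p\,\|\Delta\|_F)$. Both are always at most $p^2$.

In orthonormal coordinates, $G$ has variance $2\rho^2/p$. The Gaussian Poincaré inequality bounds the variance of $\varphi_G(t)$, and the heat equation bounds $\mathbb E\varphi_G(t)-\varphi_0(t)$. Together they give $\varphi_G(t)-\varphi_0(t)=O_P(p^{-1/2+o(1)})$.

Use this at $t=1$ and $t=1-p^{-1/4}$. Since $\varphi_G''\le C\|\Delta\|_F^2$ when $\|G\|\le4\rho$, we get $\varphi_G'(1)-\varphi_0'(1)=o_P(1)$. Finally, $D(\Theta)=\varphi_G'(1)-\varphi_G(1)$. ∎

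## B Upper Bounds

**Proof of Theorem 1:** By Jensen's inequality, the output equals $x$ with probability
$$nP_\Theta(x)\,\mathbb E\frac{r(x)}{r(x)+\sum_{a\ge2}r(x^a)}\ge P_{\Theta+\Delta}(x)\Big(1-\frac{r(x)}n\Big).$$
The error is therefore at most $P_{\Theta+\Delta}(\log r>D(\Theta)+t)+e^{-t}$. Apply Chebyshev's inequality and Lemma 1(c). ∎

For Theorem 2 we estimate $\Theta$, show that the true rates are exact, and show that the rates are stable. We may assume that $p$ is large. Let $\operatorname{off}(\cdot)$ delete the diagonal, which at most doubles the operator norm.

**Lemma 4.** *Let $\Theta$ have zero diagonal and $\|\Theta\|\le\beta$. From $2n'$ samples, where $n'=\lceil p^{1+\epsilon}/3\rceil$, one can compute a symmetric $\hat\Theta$ with zero diagonal such that $\mathbb P(\|\hat\Theta-\Theta\|>p^{-\alpha})\le Cp^{-\alpha}$. Here $\alpha=\epsilon/7$.*

*Proof:* **i. Rows.** On the first $n'$ samples, use nodewise logistic regression [20]. For each $j$, minimize the average of $\log(1+e^{-2x_j\langle w,x\rangle})$ over $\|w\|\le1$ with $w_j=0$. The population minimizer is row $j$ of $\Theta$. The population Hessian is at least $cI$, because for unit $u$, by Lemma 1,
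$$\mathbb E[\operatorname{sech}^2\langle w,x\rangle\,\langle u,x\rangle^2]\ge\frac{(\mathbb E\langle u,x\rangle^2)^2}{\mathbb E[\cosh^2\langle w,x\rangle\,\langle u,x\rangle^2]}\ge c.$$
Symmetrization, contraction and bounded differences bound the uniform deviation of all $p$ losses by $C\sqrt{p\log p/n'}$, with probability $1-1/p$. Every row is then estimated within $\eta=C(p\log p/n')^{1/4}$.

Choose a symmetric $\Theta'$ with zero diagonal and $\|\Theta'\|\le\beta$ whose rows are within $\eta$ of these estimates. Then $\Gamma=\Theta-\Theta'$ has $\|\Gamma\|\le1$ and rows of norm at most $2\eta$. We condition on $\Theta'$.

**ii. A moment equation.** Put $h'=\Theta'x$, $b=\Gamma x$ and $\xi_j=\cosh^2(h_j')(x_j-\tanh h_j')$. Then $\mathbb E[\xi_j\mid x_{-j}]=b_j+\phi_j$, where $\phi_j=\phi(h_j',b_j)$ and
$$\phi(h,b)=\frac{\tanh b}{1+\tanh h\tanh b}-b.$$
The derivatives of $\phi$ of order at most three are $O(e^{C|b|})$. Moreover $\phi_h$, $\phi_b$ and $\phi_{hh}$ vanish at $b=0$, so these three are $O(|b|e^{C|b|})$. Taylor's formula gives
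$$\partial_l\phi_j=\Theta'_{jl}\,\phi_h(h'_j,b_j)+\Gamma_{jl}\,\phi_b(h'_j,b_j)+O\Big(e^{C|b_j|}\big(|b_j|\Theta_{jl}'^{\,2}+|\Theta'_{jl}\Gamma_{jl}|+\Gamma_{jl}^2\big)\Big).$$
The three matrices in the remainder have row sums at most $1$, $C\eta$ and $C\eta$. Hence, for unit $u$, Lemma 1 gives
$$\operatorname{Var}\Big(\sum_ju_j\phi_j\Big)\le C\sum_ju_j^2\,\mathbb E\big[e^{C|b_j|}(b_j^2+\eta^2)\big]\le C\eta^2. \tag{4}$$
So the matrix $(\mathbb E[\phi_jx_l])$ has norm $O(\eta)$. The diagonal of $\Gamma\Sigma_\Theta$ is also $O(\eta)$. Therefore
$$\|\operatorname{off}(\mathbb E[\xi x^T])-\Gamma\Sigma_\Theta\|\le C\eta.$$

**iii. Sampling error.** Write
$$\langle u,\xi\rangle=\sum_j(x_j-\tau_j)u_j\cosh^2h'_j+\langle u,b\rangle+\sum_ju_j\phi_j.$$
Each part is odd in $x$, hence centered. Lemma 2 and (4) give $\mathbb E[\xi\xi^T]\preceq CI$. Also, $\|\xi\|/\sqrt p$ has bounded moments of every order.

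For independent centered $p\times p$ matrices $S_a$, Tropp [19, Theorem I] proves
$$\Big(\mathbb E\Big\|\sum_aS_a\Big\|^2\Big)^{1/2}\le C\sqrt{\nu\log p}+C\log p\,\Big(\mathbb E\max_a\|S_a\|^2\Big)^{1/2},$$
where $\nu=\max\{\|\sum_a\mathbb ES_aS_a^T\|,\|\sum_a\mathbb ES_a^TS_a\|\}$. For $n'$ centered copies of $\xi x^T$ or of $xx^T$, we have $\nu\le Cn'p$, and the last factor is $p^{1+o(1)}$. So the empirical means $\hat F$ and $\hat\Sigma$ of these two matrices, on the second $n'$ samples, have error at most $p^{-\epsilon/3}$ in $L^2$.

Let $\hat\Theta$ be the symmetrized off-diagonal part of $\Theta'+\operatorname{off}(\hat F)\hat\Sigma^{-1}$. Markov's inequality and $\Sigma_\Theta\succeq cI$ finish the proof. If any step is undefined, set $\hat\Theta=0$. ∎

**Lemma 5.** *For $\|\Theta\|\le\beta$ and every $f$ on the cube,*
$$\frac d{dt}\Big|_{t=0}\mathbb E_{\Theta+t\Delta}f=\mathbb E_\Theta\sum_jR^\Theta_j(x)\big(f(x^{\oplus j})-f(x)\big).$$

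*Proof:* The function $\bar f(z)=\mathbb E[f\mid Z=z]$ does not depend on the parameter, and $\partial\bar f/\partial z_j=\operatorname{sech}^2(z_j)\,\mathbb E[\partial_jf\mid Z=z]$. By (1), the left side equals $\operatorname{Cov}(\frac12Z^TBZ,\bar f(Z))$.

The semigroup $Q_u$ of the diffusion satisfies $\operatorname{Cov}(F,\bar f)=\int_0^\infty\mathbb E\langle\nabla Q_uF,\nabla\bar f\rangle\,du$, which is the representation of Helffer and Sjöstrand [15]. So the left side equals
$$\mathbb E\sum_jV_j(Z)\operatorname{sech}^2(Z_j)\,\partial_jf.$$
On the right side, $f(x^{\oplus j})-f(x)=-2x_j\partial_jf$. Given $Z$ and $x_{-j}$, the spin $x_j$ has probabilities $(1+x_j\tanh Z_j)/2$. Averaging over $x_j$ gives the same expression. ∎

To compare rates, let $\Theta$ and $\hat\Theta$ have norm at most $\beta$, and mark the objects built from $\hat\Theta$ by hats. Take $x\sim P_\Theta$ and independent standard Gaussian vectors $g,g'$, and set
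$$\tilde x=x+g,\qquad Z=K\tilde x+(K-K^2)^{1/2}g',\qquad \hat Z=\hat K\tilde x+(\hat K-\hat K^2)^{1/2}g'.$$
Given $x$, these fields have the laws required in (2). For $\bar F(x)=\mathbb E_gF(x+g)$ we have
$$\|\nabla\bar F(x)\|^2\le C\operatorname{Var}_gF(x+g). \tag{5}$$
Indeed, $\bar F(x^{\oplus l})-\bar F(x)=\mathbb E_g[F(x+g)(e^{-2x_lg_l-2}-1)]$. The last factors are centered and orthogonal, with variance $e^4-1$, so (5) is Bessel's inequality.

**Lemma 6.** *Suppose $\|\hat\Theta-\Theta\|\le p^{-\alpha}$. Let $\Xi_j=2|\hat V_j(\hat Z)-V_j(Z)|+|V_j(Z)||\hat Z_j-Z_j|$. Then $(\mathbb E\|\Xi\|^4)^{1/4}\le Cp^{-c}\|\Delta\|_F$.*

*Proof:* Run the two diffusions from $Z$ and $\hat Z$ with the same Brownian motion, and put $\zeta_u=\hat Z_u-Z_u$.

**i. Concentration.** By Lemma 1(a), (5) and the Gaussian Poincaré inequality, $\tilde x$ satisfies a Poincaré inequality with constant $C$. So does $(\tilde x,g',\mathsf b)$, with the Cameron–Martin gradient in $\mathsf b$. This triple has a symmetric law, so odd functions $F$ of it are centered. Applying the inequality to $F,F^2,F^4,\dots$ gives, for $m$ a power of two,
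$$\mathbb E|F|^m\le C_m\mathbb E\|\nabla F\|^m. \tag{6}$$
Both $Z_u$ and $\hat Z_u$ are odd. Fix such an $m\ge\max(8,2/\alpha)$.

**ii. Comparing the derivatives.** Let $A_u$ and $\hat A_u$ be the derivatives of $Z_u$ and $\hat Z_u$ with respect to the triple. By (1), their operator norms are at most $C$. The spectra of $K$ and $\hat K$ lie in $[\kappa,1-\kappa]$, so $\|\hat A_0-A_0\|\le Cp^{-\alpha}$. Moreover,
$$\frac d{du}(\hat A_u-A_u)=-\nabla^2\hat U(\hat Z_u)(\hat A_u-A_u)-\big(\nabla^2\hat U(\hat Z_u)-\nabla^2U(Z_u)\big)A_u.$$
The difference of Hessians is $\hat K^{-1}-K^{-1}$ plus a diagonal matrix with entries bounded by $|\zeta_{u,j}|$. Let $S_u$ be the Schatten $m$-norm of $\hat A_u-A_u$. Duhamel's formula and (1) give
$$S_u\le Cp^{1/m-\alpha}+C\int_0^u\|\zeta_t\|_{\ell_m}\,dt.$$
The sum of the $m$-th powers of the row norms of $\hat A_t-A_t$ is at most $S_t^m$. Summing (6) over coordinates therefore gives $\mathbb E\|\zeta_t\|_{\ell_m}^m\le C\,\mathbb ES_t^m$. By Minkowski's and Gronwall's inequalities,
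$$(\mathbb ES_u^m)^{1/m}\le C\lambda_u,\qquad\lambda_u=p^{-\alpha/2}e^{Cu}. \tag{7}$$

**iii. Comparing the integrands.** For unit $a$, (6) and (7) bound $\langle a,Z_u\rangle$ by $C$ in $L^8$, and $\langle a,\zeta_u\rangle$ by $C\min(1,\lambda_u)$. Summing over the rows of a fixed matrix $L$ bounds $\|LZ_u\|$ and $\|L\zeta_u\|$ by the same quantities times $\|L\|_F$.

The $\tilde x$-block of $A_u$ is $N_uK$. Hence $\|\hat N_u-N_u\|$ is at most $C\min(\lambda_u,e^{-\kappa u})$ in $L^8$. Also $\|B\|_F,\|\hat B\|_F\le C\|\Delta\|_F$ and $\|\hat B-B\|_F\le Cp^{-\alpha}\|\Delta\|_F$. Now
$$\|\hat N_u^T\hat B\hat Z_u-N_u^TBZ_u\|\le\|\hat N_u-N_u\|\,\|BZ_u\|+e^{-\kappa u}\big(\|(\hat B-B)Z_u\|+\|\hat B\zeta_u\|\big),$$
which is at most $C\|\Delta\|_F\min(\lambda_u,e^{-\kappa u})$ in $L^4$. Integrating over $u$ bounds $\|\hat V(\hat Z)-V(Z)\|$ by $Cp^{-c}\|\Delta\|_F$ in $L^4$.

Finally, in $L^8$ we have $\|V(Z)\|\le C\|\Delta\|_F$ and $\|\zeta_0\|_\infty\le\|\zeta_0\|_{\ell_m}\le Cp^{-\alpha/2}$. ∎

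**Proof of Theorem 2:** Condition on an estimate with $\|\hat\Theta-\Theta\|\le p^{-\alpha}$. By Lemma 4 this costs $Cp^{-\alpha}$, and $x^1$ still has law $P_\Theta$. After replacing $\beta$ by $(\beta+1/2)/2$, both paths $\Theta+t\Delta$ and $\hat\Theta+t\Delta$ have norm at most $\beta$.

Fix $t$, and take expectations and $h,\tau,\Xi$ at the parameter $\Theta+t\Delta$. Let $\delta_j=R_j^{\hat\Theta+t\Delta}-R_j^{\Theta+t\Delta}$. By (3), for every $f$,
$$\mathbb E\sum_j\delta_j(x)\big(f(x^{\oplus j})-f(x)\big)=\mathbb E[\mathcal D_tf],$$
where
$$\mathcal D_t=\sum_j(x_j-\tau_j)v_j,\qquad v_j=\frac{\delta_j(x^{j-})}{1+\tau_j}-\frac{\delta_j(x^{j+})}{1-\tau_j}.$$
Given $|f|\le1$, let $f_t(x)$ be the expected final value of $f$ when the algorithm is at $x$ at time $t$. Lemma 5 and the backward equation give $\frac d{dt}\mathbb E_{\Theta+t\Delta}f_t=-\mathbb E[\mathcal D_tf_t]$. The error is thus at most $\int_0^1\mathbb E|\mathcal D_t|\,dt$.

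With the sign $x_j$ in (2) held fixed, $\delta_j(x)$ is the Gaussian average of a function of $(\tilde x,g')$ that is bounded by $\Xi_j$. So (5) gives
$$\delta_j(x)^2+\sum_{l\ne j}(\partial_l\delta_j(x))^2\le C\,\mathbb E[\Xi_j^2\mid x].$$
The factors $1/(1\pm\tau_j)=(1+e^{\mp2h_j})/2$ are at most $e^{2|h_j|}$, and their $l$-th differences are at most $C|\Theta_{jl}+t\Delta_{jl}|e^{2|h_j|}$. Each value of $x_j$ has conditional probability at least $e^{-2|h_j|}/2$. Hence
$$v_j^2+\|\nabla v_j\|^2\le Ce^{6|h_j|}\,\mathbb E[\Xi_j^2\mid x_{-j}].$$
By Lemma 2, $\mathbb E\mathcal D_t^2\le C\,\mathbb E[e^{6\|h\|_\infty}\|\Xi\|^2]$. The $h_j$ are sub-Gaussian, so $\mathbb Ee^{12\|h\|_\infty}\le e^{C\sqrt{\log p}}$. Cauchy–Schwarz and Lemma 6 give $\mathbb E|\mathcal D_t|\le Cp^{-c}\|\Delta\|_F$. ∎

**Proof of Proposition 1:** Let $r$ be the Gaussian density ratio, $dv$ the uniform probability on the sphere, and $T=\int r(X^Tv)\,dv$. For each fixed $v$, $X^Tv$ has the law of one sample. So under the measure $r(X^Tv)\,dv\,d\mathbb P(X)$, the vector $X^Tv$ has exactly the target law. The simulator uses this measure divided by $T$, so its error is at most $\frac12\mathbb E|T-1|$.

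Let $\varrho$ be the inner product of two independent uniform unit vectors. A Gaussian integral gives
$$\mathbb ET^2=\mathbb E\det(I-\varrho^2\Lambda^2)^{-1/2}\le\mathbb Ee^{\varrho^2\|\Lambda\|_F^2}\le(1-2\|\Lambda\|_F^2/n)^{-1/2}$$
for $n>2\|\Lambda\|_F^2$. The last step bounds the even moments of $\varrho$ by those of $N(0,1/n)$. Since $\mathbb ET=1$ and $D\asymp\|\Lambda\|_F^2$, the claim follows. ∎

## C Lower Bounds

Throughout this section $1\le n\le p^{1-\epsilon}$. Let $u_1,\dots,u_k$ be an orthonormal basis of the range of $\Delta$, and let $\Pi$ be the projection onto that range. Put
$$M=X^TX-n\Sigma_\Theta,\qquad M_a=M-x^a(x^a)^T,\qquad W=G-\frac{\rho^2}pM.$$
The first lemma says that $W$ acts like fresh Gaussian noise on any configuration computed from the data.

**Lemma 7.** *Under the dense perturbation assumption, let $y$ be the output of any simulator.*

*(a) $y^TWy=O_P(\sqrt p)$.*

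*(b) Let $k\le p^{o(1)}$ and $w=\Pi Wy/\rho^2$. Then $\|w\|=O_P(\sqrt k)$ and $q(w)=O_P(\|\Delta\|_F)$. Moreover, $\langle b,w\rangle=O_P(\|b\|)$ for any vector $b$ determined by $(X,y)$.*

*Proof:* Let $\mathcal V=\mathbb Ry$ for (a), and $\mathcal V=\mathbb Ry+\operatorname{range}\Delta$ for (b). Let $\mathcal L=\{uy^T+yu^T:u\in\mathcal V\}$, which has dimension $d\le p^{o(1)}$. With $\sigma^2=2\rho^2/p$, decompose $G=G^\perp+\sigma\xi$ orthogonally, where $\xi\in\mathcal L$.

Given $X$, the output is independent of $G$. So, given $(X,y,G^\perp)$, the density of $\xi$ is proportional to $e^{-v}$, where
$$v(\xi)=\tfrac12\|\xi\|_F^2-\tfrac\sigma2\langle\xi,X^TX\rangle+n\Psi(\Theta_0+G^\perp+\sigma\xi).$$
Note that $\sigma\nabla v(\xi)$ is the projection of $W$ onto $\mathcal L$. Convexity of $\Psi$ gives $\nabla^2v\succeq I$ everywhere. Where $\|G\|\le4\rho$, Lemma 1 gives $\nabla^2v\preceq(1+\eta)I$ with $\eta=Cn/p$. We have $\eta d\to0$.

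Let $\xi^*$ minimize $v$, and put $\chi=\xi-\xi^*$. Integration by parts gives $\mathbb E\|\chi\|_F^2\le\mathbb E\langle\chi,\nabla v\rangle=d$. With probability $1-o(1)$ we therefore have $\|G\|\le3\rho$ and $\sigma\|\chi\|_F\le\rho/2$. These imply
$$\|G^\perp+\sigma\xi^*\|\le3.5\rho\qquad\text{and}\qquad\|\nabla v(\xi)-\chi\|_F\le\eta\|\chi\|_F.$$

The first of these two events is determined by the conditioning. On it, $v(\xi^*+\chi)-v(\xi^*)$ is always at least $\frac12\|\chi\|_F^2$, and it is at most $\frac12\|\chi\|_F^2+\eta d$ on the ball $\|\chi\|_F^2\le2d$. That ball has standard Gaussian measure at least $1/2$. So the conditional density of $\chi$ is at most $2e^{\eta d}\le3$ times the standard Gaussian density on $\mathcal L$.

For $u\in\mathcal V$ we have $u^TWy=\sigma u^T\nabla v(\xi)y$. The projection of $Wy$ onto $\mathcal V$ is thus that of $\sigma\chi y$, plus a vector of norm $O_P(\eta\sqrt d)$. Since $\eta d\to0$, this error affects none of the claims.

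By the density bound, it suffices to check the claims for standard Gaussian $\chi$. In that case the projection of $\sigma\chi y$ is centered Gaussian, with covariance $\rho^2(I+yy^T/p)$ restricted to $\mathcal V$. The bounds on the linear forms and on the norm follow. The form $q(w)$ has variance $O(\|\Delta\|_F^2)$. Because $\operatorname{tr}\Delta=0$, its mean is $y^T\Delta y/(2\rho^2p)=O(\|\Delta\|)$. ∎

For $F\subseteq\{1,\dots,p\}$, let $x_F$ be $x$ with the coordinates outside $F$ set to zero. Let $\varepsilon$ be uniform on $\{\pm1\}^n$.

**Lemma 8.** *Uniformly over $\|\Theta\|\le\beta$, the following hold with probability $1-o(1)$.*

*(a) $\|X^Tv\|_1\le p\,\mathbb E|\langle v,\varepsilon\rangle|+C\sqrt{np\log p}$ for all unit $v\in\mathbb R^n$.*

*(b) $|u^TM_au'|\le C\sqrt n\log p$ for all $a$, and all $u,u'$ among the coordinate vectors, the $u_l$, and $x^a/\sqrt p$.*

*(c) $(x^a_F)^TM_ax^a_F\le Cm(n+m\log(ep/m))$ for all $a$, and all $F$ of size $m\ge1$.*

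*Proof:* (a) Each column of $X$ has the law of $\varepsilon$, and $X\mapsto\|X^Tv\|_1$ is convex and $\sqrt p$-Lipschitz. Apply Lemma 1(b) on a $1/p$-net of the sphere, of size at most $(3p)^n$. Passing to the net costs at most $\sqrt n+1$.

(b) Given $x^a$, the quantity is a sum of $n-1$ independent centered sub-exponential variables, plus a bounded term. Apply Bernstein's inequality and a union bound.

(c) We have $M_a\preceq\sum_{b\ne a}x^b(x^b)^T$. Given $x^a$, Lemma 1(b) gives $\mathbb E\exp(c\langle x^b,x^a_F\rangle^2/m)\le2$. So the form exceeds $mt/c$ with probability at most $2^ne^{-t}$. Take $t=2n+3m\log(ep/m)$, and sum over $a$, $m$ and $F$. ∎

Let $y^*$ denote a true sample of $P_{\Theta+\Delta}$. Then
$$d_{TV}\big(\mathrm{law}(G,y),\mathrm{law}(G,y^*)\big)=\mathbb E_G[\mathrm{err}(\Theta)]. \tag{8}$$
Lemmas 7 and 8 use no property of $\Theta_0$ other than $\|\Theta_0\|\le\beta-4\rho$. They therefore also apply to $y^*$: replace $\Theta_0$ by $\Theta_0+\Delta$, take $n=1$, and let the simulator return its input.

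The next proof shows that $y$ nearly maximizes the Hopfield energy $\|Xy\|^2$. That the stored patterns lie in energy wells is classical for independent patterns [16]. Step ii is a simple form of the argument of Friedgut, Kalai and Naor [17].

**Proof of Theorem 3:** Since $\omega$ is arbitrary, we may assume $\omega\le\log p$ and prove the bound with $C\omega$ in its place. Consider the event
$$T_1=\{y^TGy\ge\rho^2p-\omega\sqrt p\}.$$

**i. True samples pass.** For $y^*$, the form $y^TMy$ equals $p^2-O(p)$. By Lemma 7(a), $T_1$ then has probability $1-o(1)$. By (8), the simulator fails $T_1$ with probability at most $\mathbb E_G[\mathrm{err}(\Theta)]+o(1)$. On $T_1$, outside an event of probability $o(1)$, Lemma 7(a) gives
$$\|Xy\|^2\ge y^TMy\ge p^2-C\omega p^{3/2}. \tag{9}$$
From now on assume (9) and the conclusions of Lemma 8.

**ii. The output is within $o(p)$ of a sample.** Let $v=Xy/\|Xy\|$ and $S=\langle v,\varepsilon\rangle$, and take expectations over $\varepsilon$ only. Since $\|Xy\|\le\|X^Tv\|_1$, Lemma 8(a) gives $\mathbb E|S|\ge1-o(1)$. Hence $\mathbb E(|S|-1)^2=o(1)$. The moments of $S$ are bounded, so Cauchy–Schwarz gives
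$$2\Big(1-\sum_av_a^4\Big)=\mathbb E(S^2-1)^2\le C\big(\mathbb E(|S|-1)^2\big)^{1/2}=o(1).$$
Thus $\max_a|v_a|\to1$, and $\max_a|\langle x^a,y\rangle|=(1-o(1))p$.

Let $a$ attain this maximum. Our statistics are even in $y$, so we may replace $y$ by $-y$ whenever $\langle x^a,y\rangle<0$. Then $y=x^a-2x^a_F$ with $m=|F|=o(p)$.

**iii. Each flip costs energy.** By Lemma 8(b) and (c),
$$\begin{aligned}y^TMy&=(p-2m)^2+(x^a)^TM_ax^a-4(x^a_F)^TM_ax^a+4(x^a_F)^TM_ax^a_F\\&\le(p-2m)^2+Cp\sqrt n\log p+Cm\sqrt{np}\log p+Cm\big(n+m\log(ep/m)\big)\\&\le p^2-3mp+p^{3/2}.\end{aligned}$$
Comparison with (9) gives $m\le C\omega\sqrt p$. ∎

The final test traces the output back to an input, in the spirit of tracing attacks in data privacy [18]. Here the tester holds the parameter and not the data.

**Proof of Theorem 4:** Choose $\omega\to\infty$ with $\omega\le\log p$ and $\log n\le D_0-3\omega\sqrt{D_0}$. In particular $D_0\to\infty$. Recall that $\|\Delta\|_F^2\asymp D_0$. Let
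$$T_2=\big\{q(Gy/\rho^2)-\psi(\Theta)\ge D_0-\omega\sqrt{D_0}\big\}.$$

**i. The local fields reveal the parent sample.** On $T_1$, outside an event of probability $o(1)$, the preceding proof gives $y=x^a-2x_F^a$ with $m\le C\omega\sqrt p$. The index $a$ is determined by $(X,y)$. By the definition of $W$,
$$\Pi Gy/\rho^2=(1-2m/p)\,\Pi x^a+\Pi M_ay/p+w.$$
Lemma 8(b) gives
$$\|\Pi M_ay\|/p\le C\sqrt k\,(\sqrt p+2m)\sqrt n\,\log p\,/\,p\le p^{-\epsilon/2+o(1)}.$$
Lemma 1(b) and a union bound give $\max_b\|\Pi x^b\|=O_P(p^{o(1)})$ and
$$\max_b\|\Delta x^b\|=O_P\big(\|\Delta\|_F+\sqrt{\log n}\big)=O_P(\sqrt{D_0}).$$
Since $q=q\circ\Pi$, Lemma 7(b) now gives
$$q(Gy/\rho^2)=q(x^a)+\langle\Delta x^a,w\rangle+q(w)+o_P(1)=q(x^a)+O_P(\sqrt{D_0}). \tag{10}$$

**ii. True samples pass.** Equation (10) applies to $y^*$, which is its own parent. By Lemmas 1(c) and 3, $q(y^*)-\psi(\Theta)=D_0+O_P(\sqrt{D_0})$. So $(G,y^*)$ lies in $T_1\cap T_2$ with probability $1-o(1)$.

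**iii. Simulated samples fail.** By (10), outside an event of probability $o(1)$, the event $T_1\cap T_2$ forces
$$\max_a\log r(x^a)\ge D_0-2\omega\sqrt{D_0}.$$
Since $\mathbb E_\Theta r=1$, Markov's inequality bounds the probability of this by $ne^{-D_0+2\omega\sqrt{D_0}}\le e^{-\omega\sqrt{D_0}}\to0$.

By (8), $\mathbb E_G[\mathrm{err}(\Theta)]\to1$ for every sequence of simulators. ∎
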